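\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\U{\mathcal{U}}
\def\W{\mathcal{W}}
\def\Z{\mathcal{Z}}
\def\E{\mathcal{E}}
\def\aopt{\alpha_{\mathrm{opt}}}
\def\opt{\mathcal{OPT}}
\def\Linf{$\mathcal{L}_\infty$}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\len}{len}

\begin{document}

\title{\LARGE\bf An Exact Convex Characterization of the Optimal Tube Gain for\\ Nonlinear Systems With a Control Contraction Metric on a Compact Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
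This paper characterizes the smallest \Linf~gain from disturbances to tracking errors that can be guaranteed for a smooth control-affine system, uniformly over its nominal trajectories. Robust control contraction metrics (RCCM) give only an upper bound on this gain. We replace their matrix inequalities by two inequalities on a dual Finsler metric, jointly convex in the metric, the feedback and the gain. Every solution yields a static tracking controller and certified tubes. Suppose that the plant has some control contraction metric, and that either the operating set is compact or the plant has constant input matrices and bounded first and second derivatives. We prove that the value of the convex problem then equals the optimal gain over all causal controllers with finite state and input gains. These controllers may have memory and measure the disturbance, but do not preview the nominal trajectory. Certificates of degree $d$ in the differential variable converge to this value. When the output weighs all states and inputs, the error is $O(1/d)$, and the exponent cannot be improved in general. In a two-state example with stiffness $k$, the new conditions certify a gain of $1.5$, while every RCCM bound is at least $\sqrt{k}/4$.
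\end{abstract}

\begin{IEEEkeywords}
Robust control, nonlinear systems, contraction theory, convex optimization, planning under uncertainty
\end{IEEEkeywords}

\section{Introduction}
A planner that must remain safe under disturbances keeps its nominal trajectory away from obstacles by the radius of a {\it tube}, within which a tracking controller confines the true motion. Any excess in this radius removes feasible plans. When a passage appears too narrow, the designer therefore needs to know whether the limit lies in the plant, in the controller, or only in the certificate.

Zhao {\it et al.}~\cite{zhao} compute a controller and a tube for all nominal trajectories at once, by minimizing a bound on the {\it universal \Linf~gain} over robust control contraction metrics (RCCM). Their main theorem is a sufficient condition, and it leaves open how far the bound is from the best possible gain. This paper gives a convex condition that closes the gap.

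\subsection{Related Work}
Control contraction metrics (CCM)~\cite{ccm} turn contraction analysis~\cite{lohmiller} into a convex synthesis method. They were used for $\mathcal L_2$-gain design in~\cite{rccm} and for tube-based planning in~\cite{singh}. The authors of~\cite{zhao} showed that, under additional conditions on the metric, their tubes are no larger than those of~\cite{singh}. Later work includes tubes of varying size for adaptive predictive control~\cite{sasfi}, RCCM on Lie groups~\cite{lo}, and discrete-time RCCM tubes that need no online geodesics~\cite{dejong}. These tube certificates are Riemannian and are sufficient only. For linear plants and constant metrics, the RCCM bound is the invariant-ellipsoid bound of~\cite{abedor}, which is known to be conservative~\cite{venkatesh}.

Exact results are available for regulation to a fixed point. For discrete-time linear plants, nonlinear static state feedback can match the peak-to-peak performance of dynamic feedback~\cite{blanchini,shamma}. Nonlinear plants were treated through controlled invariance in~\cite{lu} and through dissipation inequalities in~\cite{huang}. These nonlinear characterizations are not convex synthesis problems and do not concern the universal gain. In~\cite{kousoulidis}, incremental \Linf~gains are bounded by constant polyhedral norms after a polytopic relaxation of the Jacobian. The search over the polyhedra is nonconvex.

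Two ingredients of our certificate have earlier sources. Finsler metrics were used for contraction analysis in~\cite{forni} and for stabilization without disturbances in~\cite{chaffey}, where the convexity of the search is left open. Support functions were used to give sufficient differential inequalities for robust tubes in the state space in~\cite{villanueva}, and to compute controlled invariant sets of linear systems in~\cite{legat}. We impose an inequality of the type in~\cite{villanueva} on the differential dynamics. To our knowledge, it has not been shown before that a convex condition recovers the optimal universal \Linf~gain of a nonlinear plant.

\subsection{Contribution}
We extend Theorem~1 of~\cite{zhao} to {\it Finsler RCCM} (FRCCM). The new conditions are jointly convex, so no line search is needed (Theorem~\ref{thm:suff}). Our main result is that they are {\it lossless} (Theorem~\ref{thm:exact}): their optimal value is the infimum of the gains of all causal controllers with finite state and input gains. This requires that the plant have some CCM, which is the case whenever the conditions of~\cite{zhao} have a bounded solution. It holds on compact operating sets, and on the whole space for plants with constant input matrices and bounded first and second derivatives.

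Under the same assumptions, a hierarchy of convex problems converges to the optimal gain (Theorem~\ref{thm:rate}). On a compact set it can be started at any RCCM (Theorem~\ref{thm:compare}). Its error at degree $d$ is $O(1/d)$ if the output weighs all states and inputs. Two examples show that the improvement over every Riemannian certificate can be arbitrarily large, and that the exponent of $d$ is the best possible. The paper is theoretical and reports no simulations.

{\it Organization of the paper}. Section~\ref{sec:prelim} defines the optimal gain. Section~\ref{sec:main} contains the certificate, its converse and the hierarchy. Section~\ref{sec:plan} discusses planning, Section~\ref{sec:compare} gives the comparison with~\cite{zhao}, and Section~\ref{sec:examples} contains the examples.

{\it Notations}. We write $\norm{\cdot}$ for the $2$-norm, $\norm{w}_{[0,T]}$ for the essential supremum of $\norm{w(t)}$ over $[0,T]$, and $\langle X\rangle$ for $X+X^\top$. The closed unit ball is $\mathbb B$. Signals are measurable and locally bounded, and bounds on them hold almost everywhere. For a function $h(x,\eta)$, $\nabla h$ is the column gradient in $\eta$ and $\partial_xh$ is the row gradient in $x$. Integrals over the rotation group $SO(n)$ use the Haar probability measure.

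\section{Problem Statement and Preliminaries}\label{sec:prelim}
The plant is
\begin{equation}\label{eq:plant}
\begin{split}
\dot x&=F(x,u,w)\triangleq f(x)+B(x)u+B_w(x)w,\\
z&=g(x,u),
\end{split}
\end{equation}
with state $x\in\R^n$, input $u\in\R^m$, disturbance $w\in\R^p$, output $z\in\R^q$ and smooth data. A {\it target} is a solution $\theta^\star=(x^\star,u^\star,w^\star)$ of \eqref{eq:plant}, with output $z^\star$. Deviations from it are $\tilde x=x-x^\star$, and likewise $\tilde u,\tilde w,\tilde z$. The {\it operating set} is a product $\Z=\X\times\U\times\W$ of nonempty closed sets, with $\W$ convex. It may be the whole space.

\begin{definition}\label{def:gain}
(Universal \Linf~gain~\cite{zhao}) A controller has universal \Linf-gain bound $\alpha$ if there is a function $\beta\ge0$ with $\beta(x,x)=0$ such that
\[
\norm{\tilde z}_{[0,T]}^2\le\alpha^2\norm{\tilde w}_{[0,T]}^2+\beta(x(0),x^\star(0))
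\]
for all targets, disturbances, initial states and $T>0$.
\end{definition}

We compare our design against controllers that satisfy a much weaker requirement. Call a controller {\it causal} if $u$ on $[0,t]$ is determined by $x(0)$ and by $\theta^\star$ and $w$ on $[0,t]$. Such a controller may be discontinuous, have unlimited memory and measure the disturbance.

\begin{definition}\label{def:opt}
(Optimal gain) A pair of positive numbers $(\alpha,L)$ is {\it attainable} on $\Z$ if there is an $r>0$ with the following property. For each integer $j$ there are arbitrarily small $\epsilon>0$, each with its own causal controller, such that the closed-loop solution exists and satisfies
\begin{equation}\label{eq:attain}
\norm{\tilde z}\le\alpha\epsilon,\qquad\norm{\tilde x}\le L\epsilon,\qquad\norm{\tilde u}\le L\epsilon
\end{equation}
whenever $x(0)=x^\star(0)$, $\norm{\tilde w}\le\epsilon$, and the target has duration at most $j$, has norm at most $j$ and stays within distance $r$ of $\Z$. The {\it optimal gain} $\aopt$ is the infimum of $\alpha$ over attainable pairs.
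\end{definition}

\begin{remark}
Any well-posed causal controller with universal gain bound $\alpha$, and with finite universal gains to $x$ and $u$, makes some pair $(\alpha,L)$ attainable. Thus $\aopt$ is a lower bound for all such controllers.
\end{remark}

The problem is to express $\aopt$ as the value of a convex problem, and to approach it by static feedback for disturbances that need not be small.

\subsection{Preliminaries}
Let $A=\partial F/\partial x$, $C=\partial g/\partial x$ and $D=\partial g/\partial u$. The differential dynamics are
\begin{equation}\label{eq:diff}
\dot\delta_x=A\delta_x+B\delta_u+B_w\delta_w,\qquad\delta_z=C\delta_x+D\delta_u.
\end{equation}

A {\it dual metric} is a function $h(x,\eta)$ on $\R^n\times\R^n$ that is a norm in $\eta$, is smooth for $\eta\ne0$, has $\nabla^2h$ positive definite on $\eta^\perp$, and satisfies
\[
a_1\norm\eta\le h(x,\eta)\le a_2\norm\eta
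\]
for constants $a_1,a_2>0$. Then $\eta^\top\nabla h=h$ and $\norm{\nabla h}\le a_2$. Dual metrics form a convex cone. The Riemannian ones are $h_W=\sqrt{\eta^\top W(x)\eta}$, where $W$ is smooth and uniformly bounded, meaning $a_1^2I\le W\le a_2^2I$.

The dual norm $N(x,\delta)=\max\{\eta^\top\delta:h(x,\eta)\le1\}$ is a Finsler metric~\cite[Sec.~14.8]{bao}. For $\delta\neq0$, the covector $\eta=\nabla_\delta N(x,\delta)$ satisfies
\begin{equation}\label{eq:legendre}
h(x,\eta)=1,\quad\delta=N\,\nabla h(x,\eta),\quad\partial_xN=-N\,\partial_xh(x,\eta).
\end{equation}
The last identity holds because $N(\cdot,\delta)h(\cdot,\eta)\ge\eta^\top\delta$, with equality at $x$.

A path $c:[0,1]\to\R^n$ has length $\len(c)=\int_0^1N(c,c_s)\,ds$, where the subscript $s$ denotes differentiation. The induced distance $\dist(a,b)$ lies between $\norm{a-b}/a_2$ and $\norm{a-b}/a_1$, so it is complete. By the Hopf--Rinow theorem~\cite[Sec.~6.6]{bao}, any two points are joined by a smooth minimizing geodesic of constant speed.

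A {\it differential feedback} is a map $y(x,u,\eta)\in\R^m$, smooth for $\eta\ne0$ and invariant under positive scaling of $\eta$. We require it to be bounded when $x$ ranges over a bounded subset of $\X$ and $u$ over $\U$. Let $\bar y\in[0,\infty]$ be the supremum of $\norm y$ for $(x,u)\in\X\times\U$. Finally, define
\begin{equation}\label{eq:E}
\E(h,y)\triangleq\eta^\top(A\nabla h+By)-\partial_xh\,F,
\end{equation}
which is {\it linear} in $(h,y)$.

\section{Finsler RCCM for Tube-Certified Trajectory Tracking}\label{sec:main}
We begin with the certificate and its controller. We then prove that the certificate is lossless, and finally restrict it to finite degree.

\subsection{FRCCM for universal \Linf~gain guarantee}
\begin{definition}\label{def:frccm}
A dual metric $h$ and a differential feedback $y$ form an {\it FRCCM} on $\Z$, with level $\alpha>0$ and rate $\lambda\ge0$, if for all $(x,u,w)\in\Z$ and $\eta\ne0$,
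\begin{align}
\E(h,y)+\norm{B_w^\top\eta}&\le-\lambda h,\label{eq:c1}\\
\norm{C\nabla h+Dy}&\le\alpha.\label{eq:c2}
\end{align}
\end{definition}

Here $h(x,\cdot)$ is the support function of a convex body of differential states. Its boundary point with outward normal $\eta$ is $\nabla h$, and $y$ is the differential input used there. Condition \eqref{eq:c1} says that no $\delta_w\in\mathbb B$ drives $\delta_x$ out of the body.

{\bf Control law construction}: Let $\ell=\dist(x^\star,x)$. If $\ell=0$, set $u=u^\star$. Otherwise, take any minimizing geodesic $\gamma$ from $x^\star$ to $x$, let $\eta(s)=\nabla_\delta N(\gamma,\gamma_s)$, and set
\begin{equation}\label{eq:law}
u=v(1),\qquad v_s=\ell\,y(\gamma,v,\eta),\qquad v(0)=u^\star.
\end{equation}
This law is static and does not use $w$. It has the form $u=u^\star+k(x,x^\star)$ of~\cite{zhao} when $y$ does not depend on $u$. Integration along a geodesic follows~\cite{ccm,chaffey}.

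\begin{lemma}\label{lem:var}
Let $(h,y)$ be an FRCCM, let $\ell>0$, and put $\omega(s)=w^\star+s\tilde w$. If the path $(\gamma,v,\omega)$ lies in $\Z$, then
\begin{equation}\label{eq:static}
\norm{\tilde z}\le\alpha\ell,\qquad\norm{\tilde x}\le a_2\ell,\qquad\norm{\tilde u}\le\bar y\ell.
\end{equation}
If also $\ell\ge\norm{\tilde w}$, then $X(s)=F(\gamma,v,\omega)$ satisfies
\begin{equation}\label{eq:var}
\frac{d}{d\tau}\len(\gamma+\tau X)\Big|_{\tau=0}\le-\lambda\ell.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:legendre}, $h(\gamma,\eta)=1$ and $\gamma_s=\ell\nabla h$. Hence $\frac{d}{ds}g(\gamma,v)=\ell(C\nabla h+Dy)$, and integration in $s$ gives \eqref{eq:static}. Next, $X_s=\ell(A\nabla h+By)+B_w\tilde w$. Using \eqref{eq:legendre} again, the derivative in \eqref{eq:var} equals
\begin{align*}
\int_0^1(\partial_xN\,X+\eta^\top X_s)\,ds
&=\int_0^1\big(\ell\,\E(h,y)+\eta^\top B_w\tilde w\big)\,ds.
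\end{align*}
By \eqref{eq:c1}, the last integrand is at most $-\lambda\ell+\norm{B_w^\top\eta}(\norm{\tilde w}-\ell)\le-\lambda\ell$.
\end{proof}

\begin{theorem}\label{thm:suff}
Let $(h,y)$ be an FRCCM on $\Z$ with level $\alpha$ and rate $\lambda$. Let $\varrho>\max\{\ell(0),\norm{\tilde w}_{[0,T]}\}$, and suppose that on $[0,T]$
\begin{equation}\label{eq:margin}
x^\star+a_2\varrho\mathbb B\subset\X,\quad u^\star+\bar y\varrho\mathbb B\subset\U,\quad w,w^\star\in\W.
\end{equation}
Then every solution of \eqref{eq:plant} under \eqref{eq:law} satisfies, on $[0,T]$,
\begin{equation}\label{eq:tube}
\norm{\tilde z(t)}\le\alpha b(t),\quad\norm{\tilde x(t)}\le a_2b(t),\quad\norm{\tilde u(t)}\le\bar y\,b(t),
\end{equation}
where $b(t)=\max\{e^{-\lambda t}\ell(0),\norm{\tilde w}_{[0,t]}\}$. If $\Z$ is the whole space, then \eqref{eq:margin} is automatic and the controller has universal \Linf-gain bound $\alpha$.
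\end{theorem}
\begin{proof}
Whenever $0<\ell<\varrho$, the bounds $\norm{\gamma_s}\le a_2\ell$ and $\norm{v_s}\le\bar y\ell$ together with \eqref{eq:margin} keep the path of Lemma~\ref{lem:var} in $\Z$. Since $y$ is bounded along it, $v$ exists on $[0,1]$.

The function $\ell(t)$ is absolutely continuous because $\dist$ is Lipschitz. For almost every $t$ with $0<\ell(t)<\varrho$, we have $X(0)=\dot x^\star$ and $X(1)=\dot x$, so
\[
\ell(t+\tau)\le\len(\gamma+\tau X)+o(\tau).
\]
Lemma~\ref{lem:var} gives $\dot\ell\le-\lambda\ell$ almost everywhere on the set where $\norm{\tilde w}<\ell<\varrho$. In particular, $\ell$ never reaches $\varrho$.

Suppose $\ell(t)>\norm{\tilde w}_{[0,t]}$. On the largest interval ending at $t$ on which $\ell$ exceeds this number, $\ell$ is nonincreasing. The interval is therefore $[0,t]$, and $\ell(t)\le e^{-\lambda t}\ell(0)$. Thus $\ell\le b$ in all cases, and \eqref{eq:static} gives \eqref{eq:tube}. For the last claim, take $\beta=\alpha^2\dist^2$.
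\end{proof}

No assumption on the cut locus was used, a possibility already noted in the Riemannian case in~\cite{singh,zhao}. However, \eqref{eq:law} may be discontinuous there, so Theorem~\ref{thm:suff} does not assert that solutions exist. Sampling, in the spirit of~\cite{clarke}, gives a well-posed implementation.

\subsection{Online computation of the control law}
In the {\it sampled law}, $\gamma$, $\ell$ and $\eta$ are computed at the times $t_i=i\tau$ and then held. Between samples, \eqref{eq:law} is evaluated with these data and the current $u^\star(t)$.

\begin{lemma}\label{lem:sample}
Fix an FRCCM and $j,\sigma>0$. For all sufficiently small $\tau$, the following holds. If \eqref{eq:margin} is satisfied with $T,\varrho,\norm{\theta^\star}\le j$ and $\varrho>\max\{\ell(0),\norm{\tilde w}_{[0,T]}\}+\sigma$, then the sampled closed loop has a unique solution on $[0,T]$. It satisfies \eqref{eq:tube} with $b+\sigma$ in place of $b$.
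\end{lemma}
\begin{proof}
Constants depend only on the plant, the FRCCM, $j$ and $\sigma$. Suppose $\ell_i=\ell(t_i)<\varrho$. Then $\gamma$, $v$ and $\omega$ lie in a fixed compact set. Hence the solution exists uniquely on the next sampling interval, and $x$, $x^\star$ and $\dist(x^\star,x)$ change by $O(\tau)$ on it.

If $\ell_i<\max\{\sigma/4,\norm{\tilde w}_{[0,t_{i+1}]}\}$, it follows that
\[
\ell_{i+1}\le b(t_{i+1})+\sigma/4+c\tau.
\]
Otherwise, let $\bar X$ be the time average of the field $X$ of Lemma~\ref{lem:var} over the interval. The endpoints of $\gamma+\tau\bar X$ are within $O(\tau^2)$ of $x^\star(t_{i+1})$ and $x(t_{i+1})$. The first variation is linear in the field, so $\bar X$ satisfies \eqref{eq:var}. The Taylor remainder of the length is $O(\tau^2)$ because $\norm{\gamma_s}\ge a_1\sigma/4$. Hence
\[
\ell_{i+1}\le(1-\lambda\tau)\ell_i+c\tau^2.
\]
Since $(1-\lambda\tau)b(t_i)\le b(t_{i+1})$, induction gives $\ell_i\le b(t_i)+\sigma/4+c\tau+ic\tau^2$. For small $\tau$ this is at most $b(t_i)+\sigma/2<\varrho$, which closes the induction. Between samples, \eqref{eq:static} holds with $\ell_i$ up to an error $O(\tau)$, which is zero for $\tilde u$. Also $b(t_i)\le b(t)+O(\tau)$. This proves the claim.
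\end{proof}

\subsection{Offline search of FRCCM and its exactness}
The offline problem is
\begin{equation}\label{eq:opt}
\begin{split}
\opt:\quad&\inf_{h,\,y,\,\alpha}\ \alpha\\
&\text{subject to \eqref{eq:c1} with $\lambda=0$, \eqref{eq:c2}, and $\bar y<\infty$}.
\end{split}
\end{equation}
It is jointly convex in $(h,y,\alpha)$. The converse needs two assumptions.

\begin{assumption}\label{as:reg}
Either $\Z$ is compact, or $\Z$ is the whole space, $B$ and $B_w$ are constant, and $f$ and $g$ have bounded first and second derivatives.
\end{assumption}

\begin{assumption}\label{as:ccm}
The plant has a CCM, Riemannian or not. That is, there are a dual metric $h_b$, a differential feedback $y_b(x,\eta)$ bounded for $x\in\X$, and $\lambda_b>0$ such that $\E(h_b,y_b)\le-\lambda_bh_b$ on $\Z$.
\end{assumption}

Assumption~\ref{as:ccm} places no demand on performance. It follows from the conditions of~\cite{zhao} with bounded $Y$, by Lemma~\ref{lem:embed} below. We scale the pair so that
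\begin{equation}\label{eq:ccm}
\E(h_b,y_b)\le-\norm\eta\quad\text{on }\Z.
\end{equation}

The key step builds a smooth function from the closed-loop responses of an arbitrary competing controller. We take the support function of the errors that it produces near each state, and average over the horizon. We prove an inequality that survives small shifts of $x$ and small rotations of $\eta$, and then mollify. This last device is akin to Krylov's shaking of coefficients~\cite{krylov}.

\begin{lemma}\label{lem:key}
Let Assumption~\ref{as:reg} hold, let $(\alpha,L)$ be attainable, and let $\sigma>0$. There is a function $h_a(x,\eta)\le L\norm\eta$, smooth for $\eta\ne0$ and a seminorm in $\eta$, such that
\begin{multline}\label{eq:key}
(\eta^\top A+\zeta^\top C)\nabla h_a-\partial_xh_a\,F+\norm{B_w^\top\eta}\\
\le(\alpha+\sigma)\norm\zeta+L\norm{B^\top\eta+D^\top\zeta}+2\sigma\norm\eta
\end{multline}
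for all $(x,u,w)\in\Z$, $\eta\ne0$ and $\zeta\in\R^q$.
\end{lemma}
\begin{proof}
{\it Step 1: Support functions.} Take $r\le1/2$ in Definition~\ref{def:opt}. Let $M$ bound the first and second derivatives of $F$ and $g$ within distance $1$ of $\Z$. Put $T=L/\sigma$, and choose $\rho>0$ such that
\[
\bar\rho\triangleq3\rho e^{M(T+1)}<r.
\]
We decrease $\rho$ once more below, depending only on $M$, $L$ and $\sigma$.

For each $j\ge T+1$, choose a controller from Definition~\ref{def:opt} with $(2L+1)\epsilon_j\le\rho$. A {\it run} is a closed-loop solution of this controller, on an interval $[0,\tau]$, whose target and disturbance are allowed by that definition. Along a run, write $(\delta_x,\delta_u,\delta_w,\delta_z)=(\tilde x,\tilde u,\tilde w,\tilde z)/\epsilon_j$. We say that the run {\it ends near} $a\in\R^n$ if
\begin{equation}\label{eq:near}
\norm{a-x^\star(\tau)}+\rho<2\rho e^{M\tau}.
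\end{equation}
Let $H^j_t(a,\eta)$ be the supremum of $|\eta^\top\delta_x(\tau)|$ over runs of duration $\tau<t$ that end near $a$, or zero if there are none. It is a seminorm in $\eta$, bounded by $L\norm\eta$. It is lower semicontinuous in $(t,a,\eta)$, since the defining inequalities are strict.

{\it Step 2: Prolonging a run.} Fix $\theta=(x,u,w)\in\Z$, $\eta$ and $\zeta$. All matrices are evaluated at $\theta$. Let $x^s$ be the solution from $x$ at time $s$ under the constant inputs $(u,w)$, and let
\[
\eta^s=\eta-s(A^\top\eta+C^\top\zeta).
\]
Choose $s_0\in(0,\rho]$ such that $\norm{x^s-x}\le\rho$ for $0\le s\le s_0$. Fix $e\in\R^n$ and $R\in SO(n)$ with $\norm e\le\rho$ and $\norm{R-I}\le\rho$.

Let $j\ge\norm\theta+1$ and $t\in(0,T]$. Take a run of duration $\tau<t$ that ends near $x-e$. One exists, namely the run of duration zero at $x-e$. Prolong its target with the constant inputs $(u,w)$. Prolong $\delta_w$ by a constant unit vector satisfying $\eta^\top B_w\delta_w=\norm{B_w^\top\eta}$. By causality, the solution on $[0,\tau]$ does not change.

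Put $\Delta(s)=\norm{x^s-e-x^\star(\tau+s)}+\rho$. As long as the target stays within $r$ of $x$,
\[
\frac{d\Delta}{ds}\le M\norm{x^s-x^\star(\tau+s)}\le M\Delta.
\]
Hence $\Delta(s)<2\rho e^{M(\tau+s)}$, and $\norm{x^\star(\tau+s)-x}\le\Delta+\rho\le\bar\rho<r$. These bounds therefore hold for all $s\le s_0$. So the prolongation is again a run, and it ends near $x^s-e$.

On the added interval, both the target and the actual triple $(x,u,w)$ are within $2\bar\rho$ of $\theta$. By the mean value theorem, \eqref{eq:diff} holds there up to errors $O(\bar\rho)$, with constants depending only on $M$ and $L$. Since $s$ and $\norm{R-I}$ are at most $\rho$,
\begin{align*}
\frac{d}{ds}\big[(\eta^s)^\top R\delta_x\big]
&=-(\eta^\top A+\zeta^\top C)R\delta_x+(\eta^s)^\top R\dot\delta_x\\
&=\eta^\top B_w\delta_w-\zeta^\top\delta_z+(B^\top\eta+D^\top\zeta)^\top\delta_u\\
&\quad+O(\bar\rho)(\norm\eta+\norm\zeta).
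\end{align*}
Choose $\rho$ so that the factor $O(\bar\rho)$ is at most $\sigma$ in magnitude. By \eqref{eq:attain}, the derivative is then at least
\[
G\triangleq\norm{B_w^\top\eta}-(\alpha+\sigma)\norm\zeta-L\norm{B^\top\eta+D^\top\zeta}-\sigma\norm\eta.
\]
Replacing $(\eta,\zeta)$ by $(-\eta,-\zeta)$ does not change $G$. For each run we may thus assume $\eta^\top R\delta_x(\tau)\ge0$. Integrating in $s$ and taking the supremum over runs gives
\begin{equation}\label{eq:transport}
H^j_{t+s}(x^s-e,R^\top\eta^s)\ge H^j_t(x-e,R^\top\eta)+sG.
\end{equation}

{\it Step 3: Averaging.} Define
\[
H=\limsup_{j\to\infty}\frac1T\int_0^TH^j_t\,dt.
\]
This is a Borel function and a seminorm in $\eta$, bounded by $L\norm\eta$. Shifting the interval of integration by $s$ raises the average by at most $sL\norm\eta/T=s\sigma\norm\eta$. As $s_0$ does not depend on $j$, \eqref{eq:transport} gives
\begin{equation}\label{eq:transport2}
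H(x^s-e,R^\top\eta^s)\ge H(x-e,R^\top\eta)+s(G-\sigma\norm{\eta^s}).
\end{equation}
Let $\phi(e)$ and $\psi(R)$ be smooth probability densities supported in $\norm e\le\rho$ and $\norm{R-I}\le\rho$. Set
\[
h_a(x,\eta)=\iint H(x-e,R^\top\eta)\,\phi(e)\psi(R)\,de\,dR.
\]
This is again a seminorm bounded by $L\norm\eta$. To see that it is smooth, write locally $\eta=\norm\eta Q\eta_0$, with $\eta_0$ a fixed unit vector and $Q\in SO(n)$ smooth in $\eta$. Then
\[
h_a=\norm\eta\iint H(a,R^\top\eta_0)\,\phi(x-a)\psi(QR)\,da\,dR.
\]
Finally, integrate \eqref{eq:transport2} against $\phi\psi$, divide by $s$ and let $s\downarrow0$. The result is $\partial_xh_aF-(\eta^\top A+\zeta^\top C)\nabla h_a\ge G-\sigma\norm\eta$, which is \eqref{eq:key}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:exact}
Let Assumptions~\ref{as:reg} and~\ref{as:ccm} hold.
\begin{enumerate}
\item[(i)] If $(\alpha,L)$ is attainable and $\alpha'>\alpha$, there is an FRCCM on $\Z$ with level $\alpha'$, a positive rate, and $a_2,\bar y\le L+1$. If $C$ and $D$ do not depend on $u$, neither does $y$.
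\item[(ii)] The value of $\opt$ is finite and equals $\aopt$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $h_a$ from Lemma~\ref{lem:key}. For $(x,u)\in\X\times\U$ and $\norm\eta=1$, let
\[
J(x,u,\eta)=\min\{\eta^\top By:\norm y\le L,\ \norm{C\nabla h_a+Dy}\le\alpha+\sigma\},
\]
with $J=\infty$ if the set is empty. The function
\[
\eta^\top By+\zeta^\top(C\nabla h_a+Dy)-(\alpha+\sigma)\norm\zeta
\]
is continuous, concave in $\zeta$, and affine in $y$ on the compact ball $\norm y\le L$. By the minimax theorem~\cite{sion}, its minimum in $y$ and supremum in $\zeta$ commute. Therefore
\[
J=\sup_\zeta\big\{\zeta^\top C\nabla h_a-L\norm{B^\top\eta+D^\top\zeta}-(\alpha+\sigma)\norm\zeta\big\}.
\]
Thus \eqref{eq:key} shows that $J$ is finite and that, for all $w\in\W$,
\begin{equation}\label{eq:J}
\eta^\top A\nabla h_a-\partial_xh_a\,F+\norm{B_w^\top\eta}+J\le2\sigma.
\end{equation}

The function $J$ is lower semicontinuous, because a limit of feasible points is feasible. Hence a minimizer $y_0$ at one point $(x,u,\eta)$ satisfies
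\[
\eta^\top By_0<J+\sigma,\qquad\norm{C\nabla h_a+Dy_0}<\alpha+2\sigma
\]
on a relative neighborhood of that point. Both inequalities are convex in $y_0$. A smooth partition of unity gives a smooth $y_a(x,u,\eta)$, bounded by $L$, that satisfies them everywhere on $\X\times\U\times\{\norm\eta=1\}$. If $C$ and $D$ do not depend on $u$, this construction does not involve $u$. Extend $y_a$ to $\eta\ne0$ by scale invariance. By \eqref{eq:J},
\[
\E(h_a,y_a)+\norm{B_w^\top\eta}\le3\sigma\norm\eta.
\]

Now set $(h,y)=(h_a,y_a)+4\sigma(h_b,y_b)$. Then $h$ is a dual metric, and \eqref{eq:ccm} gives \eqref{eq:c1} with $\lambda=\sigma/a_2$. The level is $\alpha+O(\sigma)$, and $a_2,\bar y\le L+O(\sigma)$. The constants here depend only on $M$ and $(h_b,y_b)$, so a small $\sigma$ proves (i).

(ii) A large multiple of $(h_b,y_b)$ is feasible, so the value is finite. By (i), it is at most $\aopt$.

Conversely, let $(h,y,\alpha)$ be feasible and let $\alpha'>\alpha$. Add $\kappa(h_b,y_b)$ with a small $\kappa\in(0,1)$. Then \eqref{eq:c1} with $\lambda=0$ and \eqref{eq:c2} with level $\alpha'$ hold strictly. If $\Z$ is compact, they persist on the product of the closed $2r$-neighborhoods of $\X$, $\U$ and $\W$, for some $r>0$. If $\Z$ is the whole space, this is trivial. For small $\epsilon$, the targets and disturbances of Definition~\ref{def:opt} satisfy \eqref{eq:margin} on this larger set with $\varrho=3\epsilon$. Lemma~\ref{lem:sample} with $\sigma=\kappa\epsilon$ shows that the sampled law attains the pair $((1+\kappa)\alpha',2\max\{a_2,\bar y\})$. Letting $\kappa\downarrow0$ and $\alpha'\downarrow\alpha$ gives $\aopt\le\alpha$.
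\end{proof}

\begin{remark}
Definition~\ref{def:opt} involves only arbitrarily small disturbances and finite horizons. Theorem~\ref{thm:suff} covers every horizon and every disturbance whose tube fits in $\Z$. Under the two assumptions, memory, measurement of $w$ and knowledge of its amplitude therefore do not lower the optimal gain.
\end{remark}

\begin{remark}
Without Assumption~\ref{as:reg}, a semiglobal statement remains. Suppose $(\alpha,L)$ is attainable on the whole space and Assumption~\ref{as:ccm} holds on every compact operating set. Given $j$ and $\alpha'>\alpha$, apply (i) to a product of balls of radius $j+(L+1)(j+1)$, and apply Theorem~\ref{thm:suff} with $\varrho=j+1$. The resulting static law gives $\norm{\tilde z}_{[0,T]}\le\alpha'\norm{\tilde w}_{[0,T]}$ for all $T$, whenever $x(0)=x^\star(0)$ and $\norm{\theta^\star},\norm{\tilde w}\le j$.
\end{remark}

\subsection{Offline optimization over certificates of finite degree}
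Fix a Riemannian dual metric $h_0=h_{W_0}$, with $W_0$ constant if $\Z$ is the whole space. For even $d\ge2$, let $\alpha_d$ be the value of $\opt$ restricted to
\begin{equation}\label{eq:poly}
h=\frac{P(x,\eta)}{h_0^{d-1}},\qquad y=\frac{Q(x,u,\eta)}{h_0^{d-1}},
\end{equation}
where $P$ and $Q$ are homogeneous polynomials in $\eta$ of degrees $d$ and $d-1$, with smooth coefficients. The restricted problem is convex in these coefficients. Multiplying $P$ and $Q$ by $h_0^2$ shows that $\alpha_{d+2}\le\alpha_d$.

To approximate $h$ without losing convexity in $\eta$, we average over rotations, as is classical for support functions~\cite[Sec.~3.4]{schneider}. The kernel is of Jackson type~\cite{devore}.

\begin{lemma}\label{lem:kernel}
For $n\ge2$ and $d\ge n^2$, there is a probability density $\psi_d$ on $SO(n)$ with $\int\norm{R-I}\psi_d\,dR\le c_n/d$, where $c_n$ depends only on $n$, and with the following property. For each continuous $\varphi$ on the unit sphere, the function
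\[
(\mathcal T\varphi)(\xi)=\int\varphi(R^\top\xi)\,\psi_d(R)\,dR
\]
is the restriction of a polynomial of degree at most $d$.
\end{lemma}
\begin{proof}
Let $k=\lfloor d/n^2\rfloor$ and $\nu=n(n-1)/2$. Define $\vartheta\in[0,\pi]$ by $\cos\vartheta=\operatorname{tr}(R)/n$. Take $\psi_d$ proportional to
\[
K(R)=\Big(\frac{\sin(k\vartheta/2)}{\sin(\vartheta/2)}\Big)^{2n^2},
\]
a polynomial of degree $n^2(k-1)\le d$ in $\operatorname{tr}R$. The Frobenius norm of $R-I$ is $2\sqrt n\sin(\vartheta/2)$. Hence $\norm{R-I}\le\sqrt n\,\vartheta$, and the measure of $\{\vartheta\le t\}$ lies between two positive multiples of $t^\nu$ for $t\le\pi$.

We have $K\ge(2k/\pi)^{2n^2}$ for $\vartheta\le1/k$, so $\int K\ge c\,k^{2n^2-\nu}$. We also have $K\le\min\{k,\pi/\vartheta\}^{2n^2}$. Since $2n^2>\nu+1$, summing over dyadic ranges of $\vartheta$ gives $\int\vartheta K\le c'k^{2n^2-\nu-1}$. This proves the first claim.

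For a rotation $V$ and a fixed unit vector $\xi_0$,
\[
(\mathcal T\varphi)(V\xi_0)=\int\varphi(R^\top\xi_0)\,\psi_d(VR)\,dR
\]
is a polynomial of degree at most $d$ in $V$. So the range of $\mathcal T$ is finite-dimensional, and its members are trigonometric polynomials of degree at most $d$ on every great circle. The range is rotation invariant, because $\psi_d$ is invariant under conjugation. It is therefore a sum of full spaces of spherical harmonics. The space of degree $l$ contains $\operatorname{Re}(\xi_1+i\xi_2)^l$, so only degrees $l\le d$ occur.
\end{proof}

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:reg} and~\ref{as:ccm} hold. There are constants $c$ and $d_0$, depending only on the plant, $\Z$, $W_0$ and $(h_b,y_b)$, such that
\begin{equation}\label{eq:rate}
\aopt\le\alpha_d\le\alpha+\frac{c\,(1+L)}{d}
\end{equation}
for every attainable $(\alpha,L)$ and every even $d\ge d_0$. In particular, $\alpha_d\to\aopt$. If $g$ is linear and injective in $(x,u)$, then $\alpha_d-\aopt=O(1/d)$.
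\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:exact}(ii). For the upper bound, take the FRCCM of level $\alpha+1/d$ from Theorem~\ref{thm:exact}(i). Add $\kappa(h_b,y_b)$, with $\kappa\in(0,1+L]$ to be chosen, and call the sum $(h,y)$. Then $\E(h,y)+\norm{B_w^\top\eta}\le-\kappa\norm\eta$. Since $h$ is even in $\eta$, replacing $y$ by its odd part preserves this inequality and the level. If $n=1$, the pair already has the form \eqref{eq:poly}, and we take $\kappa=1/d$.

Let $n\ge2$. Put $S=W_0^{1/2}$ and $R_x=S(x)RS(x)^{-1}$ for $R\in SO(n)$. Define
\[
\hat\eta=R_x^\top\eta,\qquad h^R=h(x,\hat\eta),\qquad y^R=y(x,u,\hat\eta).
\]
Then $\nabla h^R=R_x\nabla h(x,\hat\eta)$. With $\dot R_x$ the derivative of $R_x$ along $F$,
\begin{multline*}
\E(h^R,y^R)\big|_\eta-\E(h,y)\big|_{\hat\eta}
=\eta^\top(I-R_x)By^R\\
+\eta^\top(AR_x-R_xA-\dot R_x)\nabla h(x,\hat\eta).
\end{multline*}
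On $\Z$, the matrices $A,B,B_w,C,D$ are bounded. Both $R_x-I$ and $\dot R_x$ are $O(\norm{R-I})$, and $\nabla h$ and $y$ are $O(1+L)$. So there are $c_1,c_2>0$, independent of $\alpha,L,d,\kappa$, such that with $\chi=c_2(1+L)\norm{R-I}$,
\begin{align*}
\E(h^R,y^R)+\norm{B_w^\top\eta}&\le(\chi-c_1\kappa)\norm\eta,\\
\norm{C\nabla h^R+Dy^R}&\le\alpha+1/d+c_2\kappa+\chi.
\end{align*}
Choose $\kappa=2c_2c_n(1+L)/(c_1d)$, which is admissible once $d\ge2c_2c_n/c_1$. Average $(h^R,y^R)$ against $\psi_d$. The average of $h^R$ is a dual metric. By convexity, the averaged pair satisfies \eqref{eq:c1} strictly with $\lambda=0$, and has level at most $\alpha+c(1+L)/d$.

In the variable $\xi=S\eta$, we have $h_0=\norm\xi$, and $\eta\mapsto\hat\eta$ is the rotation $\xi\mapsto R^\top\xi$. By Lemma~\ref{lem:kernel}, the averaged $h$ and $y$ agree on $\{h_0=1\}$ with an even and an odd polynomial of degree at most $d$. Multiplying lower-order terms by powers of $h_0^2$ gives \eqref{eq:poly}. The coefficients are smooth because the averages are. This proves \eqref{eq:rate}.

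If $g$ is linear and injective, then $\norm{\tilde x},\norm{\tilde u}\le c_g\norm{\tilde z}$ for a constant $c_g$. We may then take $L=c_g\alpha$ and let $\alpha\downarrow\aopt$.
\end{proof}

\begin{remark}
For compact $\Z$, the strict inequalities above survive $C^1$ approximation of the coefficients by polynomials near $\X\times\U$, at an arbitrarily small cost in level. A cutoff joins the resulting metric to $h_0$ away from $\X$. Hence $\aopt$ is a limit of values of convex problems with finitely many unknowns and pointwise conic constraints. We do not bound the degree needed in $(x,u)$. The number of coefficients of $P$ is $\binom{n+d-1}{d}$, so high accuracy is expensive when $n$ is large.
\end{remark}

\section{Application to Feedback Motion Planning}\label{sec:plan}
An FRCCM can replace the RCCM in the planning scheme of~\cite{zhao}. Suppose $x(0)=x^\star(0)$, $w,w^\star\in\W$ and $\norm{\tilde w}\le\bar w$. Choose any $\varrho>\bar w$, and plan a target subject to
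\[
x^\star(t)\in\X\ominus a_2\varrho\mathbb B,\qquad u^\star(t)\in\U\ominus\bar y\varrho\mathbb B,
\]
where $\ominus$ is the Minkowski difference. By Theorem~\ref{thm:suff}, the actual state and input remain in $\X$ and $\U$, and $\norm{\tilde z}\le\alpha\bar w$.

Tubes for other variables need no new synthesis. For an output with Jacobians $\hat C$ and $\hat D$, the same controller has the gain bound $\sup\norm{\hat C\nabla h+\hat Dy}$. In particular, $|a^\top\nabla h(x,\eta)|\le h(x,a)$ gives the clearance in any direction $a$:
\[
|a^\top\tilde x|\le\bar w\sup_{x\in\X}h(x,a).
\]

\begin{remark}
Theorem~\ref{thm:exact} concerns one gain valid for all targets near $\Z$, including those with $w^\star\neq0$, as in Definition~\ref{def:gain}. A design for one particular target or one disturbance amplitude, or a design that previews the target, may have a smaller tube.
\end{remark}

\section{Comparisons With the Existing RCCM-Based Approach}\label{sec:compare}
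After taking Schur complements, Theorem~1 of~\cite{zhao} asks for a uniformly bounded $W(x)$, a matrix $Y(x)$, both taken smooth here, and positive constants $\lambda_0$ and $\mu\le\alpha$ such that
\begin{align}
\langle AW+BY\rangle-\dot W+\lambda_0W+\mu^{-1}B_wB_w^\top&\le0,\label{eq:r1}\\
(CW+DY)^\top(CW+DY)&\le\alpha\lambda_0W.\label{eq:r2}
\end{align}
It concludes that integrating the gain $YW^{-1}$ along a geodesic gives the universal \Linf-gain bound $\alpha$. The next lemma shows that this is a special case of Theorem~\ref{thm:suff}.

\begin{lemma}\label{lem:embed}
Suppose \eqref{eq:r1} and \eqref{eq:r2} hold on $\Z$, and put $a=\sqrt{\mu/\lambda_0}$. Then
\begin{equation}\label{eq:embed}
h=a\,h_W,\qquad y=a\,Y\eta/h_W
\end{equation}
is an FRCCM with rate $0$ and level $\sqrt{\alpha\mu}\le\alpha$, and \eqref{eq:law} is the controller of~\cite{zhao}. If $Y$ is bounded on $\X$, Assumption~\ref{as:ccm} holds.
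\end{lemma}
\begin{proof}
We have $\nabla h=aW\eta/h_W$. By \eqref{eq:r1},
\begin{align*}
\E(h,y)&=\frac{a}{2h_W}\,\eta^\top\big(\langle AW+BY\rangle-\dot W\big)\eta\\
&\le-\frac{a}{2h_W}\Big(\lambda_0h_W^2+\frac1\mu\norm{B_w^\top\eta}^2\Big).
\end{align*}
The right side is at most $-\norm{B_w^\top\eta}$, by the inequality of arithmetic and geometric means. It is also at most $-\lambda_0h/2$, which gives Assumption~\ref{as:ccm}. By \eqref{eq:r2}, $\norm{C\nabla h+Dy}\le a\sqrt{\alpha\lambda_0}=\sqrt{\alpha\mu}$. Finally, $\gamma_s=\ell\nabla h$ gives $\ell y=YW^{-1}\gamma_s$.
\end{proof}

\begin{theorem}\label{thm:compare}
Suppose \eqref{eq:r1} and \eqref{eq:r2} hold on a compact $\Z$, and take $W_0=W$. Then
\[
\alpha\ge\alpha_2\ge\alpha_4\ge\cdots,\qquad\lim_{d\to\infty}\alpha_d=\aopt.
\]
\end{theorem}
\begin{proof}
The pair \eqref{eq:embed} has the form \eqref{eq:poly} with $d=2$, so $\alpha_2\le\alpha$. Both assumptions hold, so Theorem~\ref{thm:rate} applies.
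\end{proof}

Thus, on a compact operating set, the hypotheses of~\cite{zhao} alone suffice to approach the optimal gain by convex optimization.

\section{Analytical Examples}\label{sec:examples}
\subsection{A plant with two time scales}
Separated time scales are a known weakness of ellipsoidal bounds for linear systems~\cite{venkatesh}. The next example shows that neither a state-dependent Riemannian metric nor a nonlinear differential feedback removes it. For $k\ge1$, consider
\begin{equation}\label{eq:ex1}
\begin{split}
\dot x_1&=-x_1-x_1^3+w,\\
\dot x_2&=-k(x_2+x_2^3)+u+kw,\qquad z=[x_1,x_2,u]^\top.
\end{split}
\end{equation}

\begin{proposition}\label{prop:gap}
The plant \eqref{eq:ex1} has an FRCCM of level $1.5$ on the whole space. On any $\Z$ containing the origin, every FRCCM with Riemannian $h$ has level at least $\sqrt k/4$. The same lower bound holds for $\alpha$ in \eqref{eq:r1} and \eqref{eq:r2}.
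\end{proposition}
\begin{proof}
Let $\nu=1/(20k)$, $y=0$ and
\[
h=\tfrac{20}{19}\Big(\sqrt{\eta_1^2+\nu^2\eta_2^2}+\sqrt{\nu^2\eta_1^2+\eta_2^2}\Big).
\]
Write $\nabla h=(\delta_1,\delta_2)$. Then $\eta_i\delta_i\ge0$, so $-\eta^\top A\nabla h\ge\eta_1\delta_1+k\eta_2\delta_2$. Since $s^2/\sqrt{s^2+t^2}\ge|s|-|t|$, this is at least
\[
\tfrac{20}{19}\big[(1-k\nu)|\eta_1|+(k-\nu)|\eta_2|\big]\ge|\eta_1+k\eta_2|.
\]
This proves \eqref{eq:c1} with $\lambda=0$. Also $h\le\frac{20}{19}\sqrt{2(1+\nu^2)}\,\norm\eta\le1.5\norm\eta$, which gives \eqref{eq:c2}.

Now let $h=h_W$ and any $y$ have level $\alpha$. We may assume $\alpha\le k/4$, since otherwise the bound holds. At the origin $F=0$, so \eqref{eq:c1} gives
\begin{equation}\label{eq:ex1b}
|\eta_1+k\eta_2|\le\eta_1\delta_1+k\eta_2\delta_2-\eta_2y.
\end{equation}
Put $a=\sqrt{W_{11}}$. Then $|\delta_1|\le a$, and $\eta=(1,0)$ shows that $a\ge1$. By \eqref{eq:c2}, $|y|\le\alpha$ and $W_{22}\le\alpha^2$. Take $\eta^\pm=(1,\pm t)$ with $t=8a/k$. Then \eqref{eq:ex1b} gives
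\[
\pm kt\,\delta_2\ge kt-1-a-t\alpha\ge kt/2.
\]
That is, $\pm W_{12}+tW_{22}\ge h(0,\eta^\pm)/2$. Adding the two inequalities and using convexity of $h$ gives $2tW_{22}\ge a$. Hence $\alpha^2\ge W_{22}\ge k/16$. The last claim follows from Lemma~\ref{lem:embed}.
\end{proof}

\subsection{Sharpness of the convergence exponent}
For $k\ge2$, consider the plant with $B=0$ given by
\begin{equation}\label{eq:ex2}
\dot x_1=-x_1,\quad\dot x_2=k(w-x_2),\quad z=[x_1,\,x_1+x_2,\,u]^\top.
\end{equation}
Let $\Z$ be the whole space or a compact operating set containing the origin. Both assumptions hold, with $h_b=\norm\eta$ and $y_b=0$. The output map is linear and injective.

\begin{proposition}\label{prop:rate}
For \eqref{eq:ex2} and any $W_0$, there is a $c>0$ such that $\alpha_d-\aopt\ge c\,d^{-k/(k-1)}$ for all even $d$. Since $k$ is arbitrary, the rate $O(1/d)$ in Theorem~\ref{thm:rate} cannot be replaced by $O(d^{-1-\varepsilon})$ for any fixed $\varepsilon>0$.
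\end{proposition}
\begin{proof}
With $u=u^\star$ and $\tilde x(0)=0$, we have $\tilde x_1=0$ and $|\tilde x_2(t)|\le\norm{\tilde w}_{[0,t]}$. Hence $\aopt\le1$. It suffices to treat certificates \eqref{eq:poly} of level $\alpha\le2$. Fix $(x,u,w)=0$ and put $\varphi(s)=h(0,(1,s))$. By \eqref{eq:c2}, $\varphi(1)\le\alpha$ and $\norm{\nabla h}\le6$.

On the ellipse $h_0=1$, we have $\nabla h=\nabla P-(d-1)PW_0\eta$. This is a trigonometric polynomial of degree at most $d+1$ in the angle of $W_0^{1/2}\eta$. By Bernstein's inequality~\cite{devore}, the derivative of each component is at most $d+1$ times its maximum modulus. Since $\varphi'$ is the second component of $\nabla h$, we get $|\varphi''|\le c_1d$ on $[-1,1]$, where $c_1\ge1$ depends only on $W_0(0)$.

By \eqref{eq:c1}, $h(0,\eta)-|\eta_2|$ is nonincreasing along solutions of $\dot\eta=A^\top\eta$, and it tends to zero. Hence $\varphi(s)\ge|s|$. Along the solution $\eta=(e^{-t},e^{-kt})$, the same monotonicity gives
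\begin{equation}\label{eq:ex2b}
\alpha-1\ge\varphi(1)-1\ge s^{1/(k-1)}(\varphi(s)-s),\quad0<s\le1.
\end{equation}
For $s=1/(4c_1d)$, the bound on $\varphi''$ yields
\[
2\varphi(s)\ge\varphi(3s)+\varphi(-s)-4c_1ds^2\ge3s.
\]
So \eqref{eq:ex2b} gives $\alpha-1\ge\frac12s^{k/(k-1)}$, as required.
\end{proof}

\section{Conclusion}
Writing the robust contraction conditions in terms of a support function makes them jointly convex. For plants with a CCM, on a compact operating set or under the global bounds of Assumption~\ref{as:reg}, it also makes them exact. Their value is the optimal gain over causal controllers with finite state and input gains, and a static geodesic feedback comes arbitrarily close to it. Certificates of finite degree converge to this value, with the best possible general exponent when the output weighs all states and inputs.

Open problems include bounds on the degree needed in the state, an exact characterization for controllers that preview the target, and a numerical study of low-degree certificates on vehicle models.

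\begin{thebibliography}{99}
\bibitem{zhao} P.~Zhao, A.~Lakshmanan, K.~Ackerman, A.~Gahlawat, M.~Pavone, and N.~Hovakimyan, ``Tube-certified trajectory tracking for nonlinear systems with robust control contraction metrics,'' arXiv:2109.04453, 2021.

\bibitem{ccm} I.~R. Manchester and J.-J.~E. Slotine, ``Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design,'' {\em IEEE Trans. Autom. Control}, vol.~62, no.~6, 2017.

\bibitem{lohmiller} W.~Lohmiller and J.-J.~E. Slotine, ``On contraction analysis for non-linear systems,'' {\em Automatica}, vol.~34, no.~6, 1998.

\bibitem{rccm} I.~R. Manchester and J.-J.~E. Slotine, ``Robust control contraction metrics: A convex approach to nonlinear state-feedback $H_\infty$ control,'' {\em IEEE Control Syst. Lett.}, vol.~2, no.~3, 2018.

\bibitem{singh} S.~Singh, B.~Landry, A.~Majumdar, J.-J. Slotine, and M.~Pavone, ``Robust feedback motion planning via contraction theory,'' {\em Int. J. Robot. Res.}, vol.~42, no.~9, 2023.

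\bibitem{sasfi} A.~Sasfi, M.~N. Zeilinger, and J.~K\"ohler, ``Robust adaptive MPC using control contraction metrics,'' arXiv:2209.11713, 2022.

\bibitem{lo} Y.~L. Lo, L.~Qian, and H.~H.~T. Liu, ``Neural robust control on Lie groups using contraction methods,'' arXiv:2604.01448, 2026.

\bibitem{dejong} T.~O. de~Jong and M.~Lazar, ``A tight tube MPC framework via robust control contraction metrics without online geodesics,'' arXiv:2612.14738, 2026.

\bibitem{abedor} J.~Abedor, K.~Nagpal, and K.~Poolla, ``A linear matrix inequality approach to peak-to-peak gain minimization,'' {\em Int. J. Robust Nonlinear Control}, vol.~6, pp.~899--927, 1996.

\bibitem{venkatesh} S.~R. Venkatesh and M.~A. Dahleh, ``Does star norm capture $\ell_1$ norm?'' in {\em Proc. American Control Conference}, 1995.

\bibitem{blanchini} F.~Blanchini and M.~Sznaier, ``Persistent disturbance rejection via static-state feedback,'' {\em IEEE Trans. Autom. Control}, vol.~40, no.~6, 1995.

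\bibitem{shamma} J.~S. Shamma, ``Optimization of the $\ell^\infty$-induced norm under full state feedback,'' {\em IEEE Trans. Autom. Control}, vol.~41, no.~4, 1996.

\bibitem{lu} W.-M. Lu and J.~Doyle, ``Attenuation of persistent $\mathcal L_\infty$-bounded disturbances for nonlinear systems,'' Caltech Tech. Memo. CIT-CDS 95-002, 1995.

\bibitem{huang} S.~Huang and M.~R. James, ``$l^\infty$-bounded robustness for nonlinear systems: Analysis and synthesis,'' {\em IEEE Trans. Autom. Control}, vol.~48, no.~11, 2003.

\bibitem{kousoulidis} D.~Kousoulidis and F.~Forni, ``Polyhedral estimation of $\mathcal L_1$ and $\mathcal L_\infty$ incremental gains of nonlinear systems,'' arXiv:2207.04334, 2022.

\bibitem{forni} F.~Forni and R.~Sepulchre, ``A differential Lyapunov framework for contraction analysis,'' {\em IEEE Trans. Autom. Control}, vol.~59, no.~3, 2014.

\bibitem{chaffey} T.~L. Chaffey and I.~R. Manchester, ``Control contraction metrics on Finsler manifolds,'' arXiv:1803.01034, 2018.

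\bibitem{villanueva} M.~E. Villanueva, R.~Quirynen, M.~Diehl, B.~Chachuat, and B.~Houska, ``Robust MPC via min-max differential inequalities,'' {\em Automatica}, vol.~77, 2017.

\bibitem{legat} B.~Legat, S.~V. Rakovi\'c, and R.~M. Jungers, ``Piecewise semi-ellipsoidal control invariant sets,'' arXiv:2007.02770, 2020.

\bibitem{bao} D.~Bao, S.-S. Chern, and Z.~Shen, {\em An Introduction to Riemann--Finsler Geometry}. Springer, 2000.

\bibitem{clarke} F.~H. Clarke, Y.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' {\em IEEE Trans. Autom. Control}, vol.~42, no.~10, 1997.

\bibitem{krylov} N.~V. Krylov, ``On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients,'' {\em Probab. Theory Related Fields}, vol.~117, 2000.

\bibitem{sion} M.~Sion, ``On general minimax theorems,'' {\em Pacific J. Math.}, vol.~8, no.~1, 1958.

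\bibitem{schneider} R.~Schneider, {\em Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press, 2014.

\bibitem{devore} R.~A. DeVore and G.~G. Lorentz, {\em Constructive Approximation}. Springer, 1993.
\end{thebibliography}

\end{document}
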